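\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\erg}{erg}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\scp}[2]{\langle{#1},{#2}\rangle}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\gap}{\mathfrak{G}}

\begin{document}
\title{Analysis of ADMM and Resolvent Splitting in Reflexive Lebesgue Spaces: Optimal Deterministic Rates and a Separation}
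\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Hilbert spaces, the subproblems of the alternating direction method of multipliers (ADMM) are resolvent evaluations, and ADMM is equivalent to Douglas-Rachford splitting. We show that in Banach spaces its subproblems can be strictly more powerful than the standard resolvents. We consider convex two-block problems with a saddle-point of bounded norm, in finite products of infinite dimensional Lebesgue spaces with exponents in $(1,\infty)$. For each kind of subproblem we determine, up to constants, the best worst-case error in objective and constraint among deterministic methods. In $L^q$, the error after $k$ Bregman resolvents is of order $1/k$ for $q\le2$, but only of order $k^{-1/2-1/q}$ for $q>2$. For metric resolvents the same holds with the conjugate exponent $q'$ in place of $q$. In $L^q\times L^{q'}$ with $q>2$, even the free use of both kinds gives only $k^{-1/2-1/q}$. In contrast, a variant of ADMM with power penalties and a modified, explicit pointwise update has the optimal ergodic rate $\mO(1/k)$ in every such product.
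\end{abstract}

\section{Introduction}

The alternating direction method of multipliers (ADMM) goes back to \cite{GM,GlM} and has become a standard solver for non-smooth problems in imaging and inverse problems. It treats
\begin{equation}\label{eq:primal}
\min_{u\in X,\,p\in Y}F(u)+G(p),\quad\text{subject to}\quad Au+Bp=c .
\end{equation}
Here $X,Y,Z$ are real Banach spaces, $F$ and $G$ are proper, convex and lower semi-continuous, $A\in L(X,Z)$, $B\in L(Y,Z)$ and $c\in Z$. The Lagrangian is
\[
\mL(u,p,\lambda):=F(u)+G(p)+\scp{\lambda}{Au+Bp-c},\qquad\lambda\in Z^*.
\]
If $Z$ is a Hilbert space, the method reads, with $x^k=c-Bp^k$,
\begin{equation}\label{admm}\tag{ADMM}
\left\{\begin{aligned}
u^{k+1}&\in\argmin_u\ F(u)+\scp{\lambda^k}{Au}+\tfrac r2\|Au-x^k\|^2,\\
p^{k+1}&\in\argmin_p\ G(p)+\scp{\lambda^k}{Bp}+\tfrac r2\|Au^{k+1}+Bp-c\|^2,\\
\lambda^{k+1}&=\lambda^k+r(Au^{k+1}+Bp^{k+1}-c).
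\end{aligned}\right.
\end{equation}
It has the ergodic rate $\mO(1/k)$ \cite{HY}, and by Gabay's theorem it is Douglas-Rachford splitting for the dual problem \cite{Ga,EB}. Sun \cite{Sun} proved weak convergence and the ergodic rate for relaxed and preconditioned variants, and extended Gabay's theorem to some of them. He closed by asking about convergence in Banach spaces.

We study this question for
\begin{equation}\label{eq:Z}
Z=L^{q_1}(\Omega_1)\times\dots\times L^{q_L}(\Omega_L),\qquad 1<q_l<\infty,\qquad\|x\|^2=\sum_l\|x_l\|_{q_l}^2,
\end{equation}
with $\sigma$-finite measure spaces $\Omega_l$. We write $q'=q/(q-1)$. Such products arise, for instance, when an $L^q$ data term and a $W^{1,s}$ regularizer are split by the constraint $(u,\nabla u)=p$.

To compare methods, we use the model problem $X=Y=Z$, $A=I$, $B=-I$, $c=0$. A \emph{call} to $\Psi\in\{F,G\}$ returns the minimizer and the minimum of
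\begin{equation}\label{eq:call}
x\mapsto\Psi(x)+\scp yx+\omega(x-s).
\end{equation}
For each call the method chooses a linear term $y\in Z^*$, a shift $s\in Z$ and a penalty $\omega$. The penalty may be any continuous, strictly convex, G\^ateaux differentiable and supercoercive function on $Z$ that depends only on $\|x_1\|_{q_1},\dots,\|x_L\|_{q_L}$. Examples are $\frac r2\|x\|^2$ and $\sum_lr_l\|x_l\|_{q_l}^{q_l}$.

A call with $s=0$ is a \emph{Bregman resolvent}: it evaluates $(\nabla\omega+\partial\Psi)^{-1}$. A call with $y=0$ is a \emph{metric resolvent}, that is, a proximal mapping for the norm. A subproblem of an augmented Lagrangian contains both $y$ and $s$. For the quadratic penalty of a Hilbert space either term can be absorbed in the other, and this underlies Gabay's theorem. We show that in general the three kinds of calls lead to different optimal rates.

Let $\mP$ be the class of model problems that have $x^*$, $\lambda^*$ with
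\begin{equation}\label{eq:class}
-\lambda^*\in\partial F(x^*),\qquad\lambda^*\in\partial G(x^*),\qquad\|x^*\|\le1,\quad\|\lambda^*\|\le1 .
\end{equation}
A \emph{deterministic method} chooses each call, and finally an output $(u,p)\in Z\times Z$, as an arbitrary function of the earlier answers. Its error is
\[
\err(u,p):=|F(u)+G(p)-F(x^*)-G(x^*)|+\|u-p\| .
\]
Put
\[
m_{\mB}:=\max\{2,q_1,\dots,q_L\},\qquad m_{\mM}:=\max\{2,q_1',\dots,q_L'\}.
\]
Our main result is Theorem \ref{thm:main}. If the factors in \eqref{eq:Z} are infinite dimensional, the best worst-case error on $\mP$ after $k$ calls to each function has the exact order $k^{-1/2-1/m}$, with $m$ as in Table \ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Calls permitted & $m$ & $Z=L^q$ & $Z=L^{q'}$ & $Z=L^q\times L^{q'}$\\
\midrule
Bregman resolvents & $m_\mB$ & $k^{-1/2-1/q}$ & $k^{-1}$ & $k^{-1/2-1/q}$\\
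metric resolvents & $m_\mM$ & $k^{-1}$ & $k^{-1/2-1/q}$ & $k^{-1/2-1/q}$\\
resolvents of both kinds & $\min\{m_\mB,m_\mM\}$ & $k^{-1}$ & $k^{-1}$ & $k^{-1/2-1/q}$\\
all calls \eqref{eq:call} & $2$ & $k^{-1}$ & $k^{-1}$ & $k^{-1}$\\
\bottomrule
\end{tabular}
\caption{Optimal deterministic rates. In the last three columns, $q>2$.}\label{tab}
\end{table}

Several splitting methods are known outside Hilbert spaces. Combettes and Nguyen \cite{CN} obtain strong convergence in reflexive spaces from Bregman resolvents, without a rate. Hohage and Homann \cite{HH} extend the primal-dual method of \cite{CP} with its $\mO(1/k)$ rate, for an operator from a $2$-convex into a $2$-smooth space. For the identity of $L^q$ this requires $q=2$. The Bregman ADMM of Wang and Banerjee \cite{WB} has the rate $\mO(1/k)$ in $\RR^n$, but measures the multiplier in the Euclidean norm. Subproblems with both a shift and a linear term occur in the forward-backward method of Bredies \cite{Br}, where one function is smooth. Lower bounds of order $1/k$ for Euclidean proximal oracles are in \cite{WS,LL}, and lower bounds for smooth minimization with local oracles in $\ell_q$ are in \cite{GN}. We know of no earlier lower bound that separates the kinds of calls \eqref{eq:call}.

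The contributions are the following. First, we give a variant of \eqref{admm} for \eqref{eq:primal} and \eqref{eq:Z} with the ergodic rate $\mO(1/k)$. It assumes no smoothness or strong convexity, only that its subproblems are solvable. These have plain power penalties, and the only other change is a damped pointwise update that couples the primal and dual residuals. The use of a non-separable primal-dual kernel comes from Sherman's area convexity \cite{Sh}, which Jambulapati and Tian \cite{JT} combine with ordinary entropic steps for box-simplex games. Our kernel is modelled on the Bellman function of Nazarov and Treil \cite{NT}, and residuals are accumulated as in dual extrapolation \cite{Ne}. Second, we prove the slow rates in Table \ref{tab} by a resisting oracle in the sense of \cite{NY}. It is built from a chain of linear inequalities whose links are placed in $Z$ or in $Z^*$, according to the kind of resolvent called. Third, we conclude that in $L^q\times L^{q'}$, $q\ne2$, our ADMM cannot be rewritten as a deterministic scheme with boundedly many primal or dual resolvents per iteration.

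Section \ref{sec:admm} contains the method, its partial gap estimate and its convergence. Section \ref{sec:lower} contains the lower bounds. In Section \ref{sec:opt} we combine the two.

\section{Variants of ADMM in Lebesgue spaces}\label{sec:admm}

Constants $C$, $c_0>0$ depend only on $q_1,\dots,q_L$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. For real $s,t$ and $n>1$, let
\[
J_nt:=|t|^{n-1}\sgn t,\qquad D_n(s,t):=\tfrac1n|s|^n-\tfrac1n|t|^n-(s-t)J_nt .
\]
Both are applied to functions pointwise. We have $J_{n'}=J_n^{-1}$, $D_n(s,t)=D_{n'}(J_nt,J_ns)$, and
\begin{equation}\label{eq:D}
D_n(t+s,t)\asymp D_n(t,t+s)\asymp(|t|+|s|)^{n-2}s^2 .
\end{equation}
Indeed, $D_n(t+s,t)=(n-1)s^2\int_0^1(1-\theta)|t+\theta s|^{n-2}\,d\theta$. The integral is homogeneous in $(t,s)$, and positive and continuous on $|t|+|s|=1$. For the reversed order, use $|t+s|+|s|\asymp|t|+|s|$.

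Split $\{1,\dots,L\}$ into sets $\mB$ and $\mM$, and let $r_l>0$. For $a,x\in Z$ and $\lambda\in Z^*$ define
\[
\Phi(a;x,\lambda):=\sum_{l\in\mB}\int_{\Omega_l}\bigl(\lambda_la_l+r_lD_{q_l}(a_l,x_l)\bigr)
+\sum_{l\in\mM}\frac{r_l}{q_l}\int_{\Omega_l}\Bigl|\frac{a_l-x_l}{r_l}+J_{q_l'}\lambda_l\Bigr|^{q_l}.
\]
The first sum is the penalty of Bregman ADMM \cite{WB}. The second is that of the scaled form of ADMM, with the square replaced by a power. Let $H(\mu,v)=\sum_lH_l(\mu_l,v_l)$ be convex and G\^ateaux differentiable on $Z^*\times Z$, with $H(0,0)=0$. Starting from $\mu^0=0$, $v^0=0$, with a step size $\gamma>0$, we iterate
\begin{equation}\label{qadmm}\tag{qADMM}
\left\{\begin{aligned}
(x^k,\lambda^k)&=\nabla H(\mu^k,v^k),\\
u^{k+1}&\in\argmin_u\ F(u)+\Phi(Au;x^k,\lambda^k),& a^k&:=Au^{k+1},\\
p^{k+1}&\in\argmin_p\ G(p)+\Phi(c-Bp;a^k,-\lambda^k),& b^k&:=c-Bp^{k+1},\\
(\mu^{k+1},v^{k+1})&=(\mu^k,v^k)+\gamma(\alpha^k-\beta^k,\ a^k-b^k).
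\end{aligned}\right.
\end{equation}
Here $\alpha^k:=\nabla\Phi(a^k;x^k,\lambda^k)$ and $\beta^k:=-\nabla\Phi(b^k;a^k,-\lambda^k)$, with gradients in the first argument. We assume that the minimizers exist. They do if $X,Y$ are reflexive and $A,B$ are bounded below, as in the model problem. Omitting the indices $k$ and $l$, we have
\begin{equation}\label{eq:rel}
\begin{aligned}
\alpha&=\lambda+r(J_qa-J_qx),&\beta&=\lambda+r(J_qa-J_qb)&&(l\in\mB),\\
a&=x+r(J_{q'}\alpha-J_{q'}\lambda),&b&=x+r(J_{q'}\alpha-J_{q'}\beta)&&(l\in\mM).
\end{aligned}
\end{equation}
The two lines, and the two parts of the last update, are transformed into each other by the exchange
\begin{equation}\label{eq:swap}
(x,a,b,\mu,q)\longleftrightarrow(\lambda,\alpha,\beta,v,q').
\end{equation}
For $Z=L^2$, $\mM=\emptyset$, $\gamma=1$ and $H=\frac1{2r}\|\mu\|^2+\frac r2\|v\|^2$, we recover \eqref{admm}.

Let $(\bar u,\bar p)\in\dom F\times\dom G$ satisfy $A\bar u+B\bar p=c$, let $\bar\lambda\in Z^*$, and put $\bar x=A\bar u$, $\bar z=(\bar x,\bar\lambda)$. As in \cite{Sun}, we estimate the partial primal-dual gap
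\[
\gap(u,p):=\mL(u,p,\bar\lambda)-F(\bar u)-G(\bar p).
\]
We abbreviate $w^k=(\mu^k,v^k)$, $z^k=(x^k,\lambda^k)$, $g^k=(\alpha^k-\beta^k,a^k-b^k)$, and
\begin{align*}
Q^k&:=\scp{\alpha^k-\lambda^k}{a^k-x^k}-\scp{\beta^k-\lambda^k}{b^k-x^k},\\
E^k&:=H(w^k+\gamma g^k)-H(w^k)-\gamma\scp{g^k}{z^k}.
\end{align*}
The contributions of the $l$th factor are denoted by $Q_l^k$ and $E_l^k$.

\begin{theorem}\label{thm:gap}
For \eqref{qadmm} we have $\gap(u^{k+1},p^{k+1})\le\scp{g^k}{\bar z-z^k}-Q^k$, and
\begin{equation}\label{eq:sum}
\gamma\sum_{j=1}^{k}\gap(u^j,p^j)\le\scp{w^k}{\bar z}-H(w^k)+\sum_{j=0}^{k-1}(E^j-\gamma Q^j).
\end{equation}
Moreover, for $l\in\mB$,
\begin{equation}\label{eq:Q}
Q_l=r\int_{\Omega_l}\bigl(D_q(a,x)+D_q(b,a)+D_q(x,b)\bigr),
\end{equation}
and for $l\in\mM$ the same holds after the exchange \eqref{eq:swap}.
\end{theorem}
\begin{proof}
The optimality conditions are $-A^*\alpha^k\in\partial F(u^{k+1})$ and $-B^*\beta^k\in\partial G(p^{k+1})$. The subgradient inequalities give
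\[
\gap(u^{k+1},p^{k+1})\le-\scp{\alpha^k-\bar\lambda}{a^k-\bar x}+\scp{\beta^k-\bar\lambda}{b^k-\bar x}.
\]
The right hand side is the separating function of projective splitting \cite{ES,CN}. It is affine in $\bar z$ with gradient $g^k$, and equals $-Q^k$ at $\bar z=z^k$. This is the first assertion. Since $\gamma g^k=w^{k+1}-w^k$ and $\gamma\scp{g^k}{z^k}=H(w^{k+1})-H(w^k)-E^k$, summation gives \eqref{eq:sum}.

By \eqref{eq:rel}, both sides of \eqref{eq:Q} equal $r\int\bigl((a-b)J_qa+(b-x)J_qb+(x-a)J_qx\bigr)$. Finally, $Q_l$ is invariant under \eqref{eq:swap}.
\end{proof}

It remains to choose $H$ so that $\gamma Q^k$ controls $E^k$. Let $n_l=q_l$ for $l\in\mB$ and $n_l=q_l'$ for $l\in\mM$. On $L^{n'}\times L^n$ define
\begin{equation}\label{eq:K}
K_n(\mu,v):=\begin{cases}
\displaystyle\int\Bigl(\frac{|\mu|^{n'}}{n'}+\sqrt{|\mu|^{2n'}+|v|^{2n}}\Bigr),&n\le2,\\[2ex]
\displaystyle\frac r{n'}\|\mu/r\|_{n'}^{n'}+\frac1{2r}\|v\|_n^2,&n>2.
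\end{cases}
\end{equation}
From now on $H_l(\mu,v)=K_{n_l}(\mu,v)$ for $l\in\mB$ and $H_l(\mu,v)=K_{n_l}(v,\mu)$ for $l\in\mM$, with $r=r_l$. We take $r_l=1$ whenever $n_l\le2$. By \eqref{eq:swap}, it suffices to prove the next two lemmas for $l\in\mB$.

\begin{lemma}\label{lem:fast}
There is $\gamma_0\in(0,1/3]$, depending only on the exponents, such that $E_l^k\le\frac\gamma2Q_l^k$ whenever $n_l\le2$ and $\gamma\le\gamma_0$.
\end{lemma}
\begin{proof}
We argue at a fixed point of $\Omega_l$. Let $n=n_l$, $\varrho=(|\mu|^{2n'}+|v|^{2n})^{1/2}$ and $h=|\mu|^{n'}/n'+\varrho$. The function $\varrho$ is the Euclidean norm of two nonnegative convex functions, so $h$ is convex. It is $C^1$, with $\nabla h(0)=0$ and otherwise
\begin{equation}\label{eq:explicit}
x=h_\mu=\Bigl(1+n'\frac{|\mu|^{n'}}\varrho\Bigr)J_{n'}\mu,\qquad\lambda=h_v=n\frac{|v|^n}\varrho J_nv .
\end{equation}
In particular
\begin{equation}\label{eq:xmu}
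|\mu|^{n'-1}\le|x|\le(1+n')|\mu|^{n'-1}.
\end{equation}
Away from the origin, differentiating once more and using $n\le2$, we get
\begin{align*}
h_{\mu\mu}&\le(n'-1)|\mu|^{n'-2}+n'(2n'-1)|\mu|^{2n'-2}/\varrho\le C|\mu|^{n'-2},\\
h_{vv}&\le n(2n-1)|v|^{2n-2}/\varrho\le C\varrho^{(n-2)/n}\le C\max\{|\mu|^{n'-1},|v|\}^{n-2}.
\end{align*}
Put $\Delta(\sigma,s)=h(\mu+\sigma,v+s)-h(\mu,v)-x\sigma-\lambda s$. We integrate these bounds along coordinate lines, on which the relevant first derivative is absolutely continuous. With \eqref{eq:xmu} and \eqref{eq:D} this gives
\begin{align*}
\Delta(\sigma,0)&\le C(|J_nx|+|\sigma|)^{n'-2}\sigma^2,\\
\Delta(0,s)&\le C\max\{|x|,|v|+|s|\}^{n-2}s^2\le C(|x|+|s|)^{n-2}s^2 .
\end{align*}
Let $0<t\le1$. Replacing $\sigma$ by $t\sigma$ multiplies the first bound by at most $t^2$. Replacing $s$ by $ts$ multiplies the last bound by at most $t^n$. Hence, by \eqref{eq:D},
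\begin{gather*}
\Delta(t(J_nb-J_nx),0)\le Ct^2D_{n'}(J_nb,J_nx)=Ct^2D_n(x,b),\\
\Delta(0,t(a-x))\le Ct^nD_n(a,x),\qquad\Delta(0,t(x-b))\le Ct^nD_n(x,b).
\end{gather*}
By \eqref{eq:rel}, $g=(J_nb-J_nx,a-b)$. So for $t=3\gamma$ the mean of the three arguments of $\Delta$ is $\gamma g$. Convexity of $\Delta$, integration and \eqref{eq:Q} give $E_l\le C\gamma^nQ_l$. Since $n>1$, the assertion follows.
\end{proof}

\begin{lemma}\label{lem:slow}
If $n=n_l>2$ and $\gamma\le1$, then $E_l^k-\gamma Q_l^k\le C\gamma\,r_l^{-(n+2)/(n-2)}$.
\end{lemma}
\begin{proof}
Here $\mu=rJ_nx$ and $\alpha-\beta=r(J_nb-J_nx)$. By convexity, the first term of $K_n$ contributes to $E_l$ at most $\gamma r\int D_{n'}(J_nb,J_nx)=\gamma r\int D_n(x,b)$.

Put $t=\|a-b\|_n$. The inequality $\|v+s\|_n^2+\|v-s\|_n^2\le2\|v\|_n^2+2(n-1)\|s\|_n^2$, valid for $n\ge2$ \cite{BCL}, shows that the second term contributes at most $(n-1)\gamma^2t^2/r$. By \eqref{eq:D}, $\int D_n(b,a)\ge c_0t^n$. Thus \eqref{eq:Q} gives
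\[
E_l-\gamma Q_l\le\gamma\bigl((n-1)t^2/r-c_0rt^n\bigr),
\]
and we maximize over $t\ge0$.
\end{proof}

We can always arrange that all $n_l\le2$, by taking
\begin{equation}\label{eq:good}
\mB=\{l:q_l\le2\},\qquad\mM=\{l:q_l>2\}.
\end{equation}
The first line of \eqref{qadmm} is then the pointwise formula \eqref{eq:explicit}, or its image under \eqref{eq:swap}, and
\begin{equation}\label{eq:Hlow}
H(\mu,v)\ge\sum_l\Bigl(\frac{\|\mu_l\|_{q_l'}^{q_l'}}{q_l'}+\frac{\|v_l\|_{q_l}^{q_l}}{q_l}\Bigr).
\end{equation}

\begin{theorem}\label{thm:conv}
Assume \eqref{eq:good} and $\gamma\le\gamma_0$, and let $\mL$ have a saddle-point. Then $(Au^k,Bp^k,\lambda^k)$ is bounded, $\|Au^k+Bp^k-c\|\to0$, and $F(u^k)+G(p^k)$ tends to the optimal value. Every weak sequential cluster point of $(u^k,p^k,\lambda^k)$ is a saddle-point.
\end{theorem}
\begin{proof}
Take a saddle-point as $(\bar u,\bar p,\bar\lambda)$, so that $\gap\ge0$. By \eqref{eq:sum} and Lemma \ref{lem:fast},
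\[
H(w^k)-\scp{w^k}{\bar z}+\frac\gamma2\sum_{j<k}Q^j\le0 .
\]
With \eqref{eq:Hlow}, $w^k$ is bounded and $Q^k\to0$. By \eqref{eq:explicit}, $z^k$ is bounded.

Let $l\in\mB$, and let $s$ be $a-x$ or $b-x$. H\"older's inequality, \eqref{eq:D} and \eqref{eq:Q} give
\[
\|s\|_q^2\le\bigl\||x|+|s|\bigr\|_q^{2-q}\int(|x|+|s|)^{q-2}s^2\le C(\|x\|_q+\|s\|_q)^{2-q}Q_l .
\]
Hence $s\to0$. As $|J_qt-J_qt'|\le2|t-t'|^{q-1}$, \eqref{eq:rel} shows that $\alpha-\lambda\to0$ and $\beta-\lambda\to0$. By \eqref{eq:swap}, the same four limits hold for $l\in\mM$. So $g^k\to0$, which includes the constraint residual, and Theorem \ref{thm:gap} gives $\gap(u^k,p^k)\to0$. This proves the first three assertions.

By weak lower semi-continuity, weak cluster points of $(u^k,p^k)$ solve \eqref{eq:primal}. For all $(u,p)$ the subgradient inequalities give
\[
F(u)+G(p)+\scp{\alpha^k}{Au}+\scp{\beta^k}{Bp-c}\ge F(u^{k+1})+G(p^{k+1})+\scp{\alpha^k}{a^k}-\scp{\beta^k}{b^k}.
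\]
The right hand side tends to the optimal value. Therefore $\mL(\cdot,\cdot,\hat\lambda)$ is bounded below by that value for every weak cluster point $\hat\lambda$ of $\lambda^k$. This proves the last assertion.
\end{proof}

We now turn to the ergodic sequences $u_{\erg}^k=\frac1k\sum_{j=1}^ku^j$ and $p_{\erg}^k=\frac1k\sum_{j=1}^kp^j$.

\begin{theorem}\label{thm:erg}
\textup{(i)} With \eqref{eq:good} and $\gamma\le\gamma_0$, for all $k\ge1$,
\[
\gap(u_{\erg}^k,p_{\erg}^k)\le\frac1{\gamma k}\sum_l\Bigl(\frac{\|\bar x_l\|_{q_l}^{q_l}}{q_l}+\frac{\|\bar\lambda_l\|_{q_l'}^{q_l'}}{q_l'}\Bigr).
\]
\textup{(ii)} For an arbitrary splitting $\mB,\mM$, put $m=\max\{2,n_1,\dots,n_L\}$. Fix $k$, take $\gamma=\gamma_0$, and take $r_l=k^{1/2-1/n_l}$ whenever $n_l>2$. If $\|\bar x\|,\|\bar\lambda\|\le2$, then
\[
\gap(u_{\erg}^k,p_{\erg}^k)\le Ck^{-1/2-1/m}.
\]
\end{theorem}
\begin{proof}
As $\gap$ is convex, $\gap(u_{\erg}^k,p_{\erg}^k)$ is at most the right hand side of \eqref{eq:sum} divided by $\gamma k$. Consider its terms factor by factor. If $n_l\le2$, Lemma \ref{lem:fast} and Young's inequality bound the contribution by the $l$th term in (i). This proves (i).

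If $n=n_l>2$, the conjugate of $K_n$ is $(x,\lambda)\mapsto r(\frac1n\|x\|_n^n+\frac12\|\lambda\|_{n'}^2)$. With Lemma \ref{lem:slow}, the contribution is at most $C(r_l/k+r_l^{-(n+2)/(n-2)})=2Ck^{-1/2-1/n}$. This proves (ii).
\end{proof}

\section{Lower bounds for resolvent splitting methods and ADMM}\label{sec:lower}

This section concerns the model problem. We use two facts about calls. First, a penalty $\omega$ is a convex function of $x_l$ that depends only on $\|x_l\|_{q_l}$. Its partial gradient is therefore normal to the ball through $x_l$, and vanishes if $x_l=0$. So
\begin{equation}\label{eq:radial}
(\nabla\omega(x))_l=r\,J_{q_l}x_l\quad\text{for some }r=r(x,l)\ge0 .
\end{equation}

Second, it suffices to construct problems satisfying \eqref{eq:class} with the bound $1$ replaced by a constant $R\ge1$. Indeed, $R^{-2}F(R\,\cdot)$ and $R^{-2}G(R\,\cdot)$ then define a problem in $\mP$. Calls to these functions are calls of the same kind to $F$ and $G$, and errors change by a factor of at most $R^2$.

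\subsection{Adaptively chosen signs}

Fix $N\ge1$ and a factor $L^q(\Omega)$ of dimension at least $2(8N)^N$. Then $\Omega$ contains that many disjoint sets of finite positive measure. Rescaling the measure on these sets changes $L^q$ by an isometry, which affects neither $\mP$ nor the kinds of calls. We may thus assume that $\Omega$ contains disjoint sets $S,T$ of measure one, each divided into cells of equal measure labelled by $(i_1,\dots,i_N)\in\{\pm1,\dots,\pm4N\}^N$.

An \emph{$n$th sign} is a function $e_n$ on $S\cup T$ with the value $\sgn(i_n)\theta_{|i_n|}$ on both cells labelled $(i_1,\dots,i_N)$. Here $\theta\in[-1,1]^{4N}$ must have at least $2N$ entries of modulus one. On each of $S$ and $T$, any signs $e_1,\dots,e_N$ are independent symmetric random variables with
\[
|e_n|\le1,\qquad\sigma_n:=\mathbb Ee_n^2\in[\tfrac12,1].
\]
Khintchine's inequality, applied conditionally on the $|e_n|$, gives
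\begin{equation}\label{eq:khin}
\Bigl(\mathbb E\Bigl|\sum_nt_ne_n\Bigr|^\nu\Bigr)^{1/\nu}\le\sqrt\nu\Bigl(\sum_nt_n^2\Bigr)^{1/2}\qquad(\nu\ge1).
\end{equation}
We say that $e_n$ is \emph{orthogonal} to $f$ if $\int_Se_nf=\int_Te_nf=0$.

\begin{lemma}\label{lem:sign}
Given $n$ and at most $N$ functions integrable on $S\cup T$, there is an $n$th sign orthogonal to all of them.
\end{lemma}
\begin{proof}
Orthogonality imposes at most $2N$ homogeneous linear equations on $\theta$. Take an extreme point of the set of solutions in $[-1,1]^{4N}$. If more than $2N$ of its entries lay in $(-1,1)$, some nonzero solution would be supported on these entries, contradicting extremality.
\end{proof}

For $m\ge2$, put
\begin{equation}\label{eq:vectors}
\delta=(4N)^{-1/m},\qquad\phi_n=\delta e_n\one_S,\qquad\psi_n=N^{-1/2}e_n\one_T .
\end{equation}
For $m>2$ and large $N$, the vector $\phi_n$ is much longer than $\psi_n$. The next lemma says that a power penalty nevertheless prefers $\phi_n$, as long as the coefficients of the $\phi_i$ stay in a simplex.

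\begin{lemma}\label{lem:cheap}
Let $\nu\ge m$, $n\in I\subset\{1,\dots,N\}$ and $f=\one_T+\sum_{i\in I}(t_i\phi_i+z_i\psi_i)$. Suppose that all $t_i\ge0$, $\sum_it_i\le1$ and $z_n\ge t_n$. Then
\[
\scp{J_\nu f}{\psi_n-\phi_n}\ge\frac{(\nu-1)\sigma_n}{4N}(z_n-t_n).
\]
\end{lemma}
\begin{proof}
On $S$ we have $f=\delta(U+t_ne_n)$, where $U$ is independent of $e_n$ and $|U|+t_n\le1$. Since $J_\nu$ is $(\nu-1)$-Lipschitz on $[-1,1]$ and $\delta^\nu\le1/(4N)$,
\[
\scp{J_\nu f}{\phi_n}=\delta^\nu\,\mathbb E\bigl[e_n(J_\nu(U+t_ne_n)-J_\nu U)\bigr]\le\frac{(\nu-1)\sigma_n}{4N}t_n .
\]
On $T$ we have $f=V+he_n$, where $h=z_n/\sqrt N\ge0$ and $V-1$ is symmetric and independent of $e_n$. Thus
\[
\scp{J_\nu f}{\psi_n}=N^{-1/2}\,\mathbb E\bigl[e_n(J_\nu(V+he_n)-J_\nu V)\bigr].
\]
The integrand is nonnegative, and it is at least $(\nu-1)he_n^2$ where $V\ge1$ and $e_n\ge0$. As $\mathbb P(V\ge1)\ge\frac12$, we obtain $\scp{J_\nu f}{\psi_n}\ge(\nu-1)\sigma_nz_n/(4N)$.
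\end{proof}

\subsection{Methods based on resolvents}

\begin{theorem}\label{thm:low}
Let $m>2$, $k\ge1$, $N=k+1$, and let every factor of $Z$ have dimension at least $2(8N)^N$. Consider a deterministic method with at most $k$ calls to $F$, all of them resolvents. Bregman resolvents are permitted only if $m\le m_\mB$, and metric resolvents only if $m\le m_\mM$. Then on some problem in $\mP$ its error is at least $c_0k^{-1/2-1/m}$. This holds even if $G$ is known to the method.
\end{theorem}
\begin{proof}
We may assume that there are exactly $k$ calls to $F$. If Bregman resolvents are permitted, choose a factor, indexed by $+$, with $q_+\ge m$. If metric resolvents are permitted, choose a factor, indexed by $-$, with $q_-'\ge m$. These factors are distinct because $m>2$. Terms below that refer to a factor which was not chosen are to be omitted. Each chosen factor has its own sets $S,T$. Let $G$ be the indicator function of the subspace
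\[
\{x\in Z:\ x_+\one_S=0,\ x_-\one_T=0\},
\]
and put $\varepsilon=\delta/\sqrt N=4^{-1/m}N^{-1/2-1/m}$.

\emph{Step 1: the function $F$.} Each $n\le N$ will be put in one of two sets $I_+$, $I_-$, and will receive a sign $e_n$ on the corresponding factor. The vectors \eqref{eq:vectors} are regarded as elements of $L^{q_+}$ for $n\in I_+$, and of $L^{q_-'}$ for $n\in I_-$. For $n\le N$, consider the following constraints on $x\in Z$ and $\xi,\zeta\in\RR^n$, with all indices at most $n$:
\begin{gather}
\xi_j\ge0,\qquad\sum_j\xi_j\le1,\qquad\zeta_i\ge\xi_i+2\sum_{j>i}\xi_j,\label{eq:chain}\\
x_+=\one_T+\sum_{i\in I_+}(\xi_i\phi_i+\zeta_i\psi_i),\label{eq:plus}\\
\xi_i=\tfrac2\varepsilon\scp{\psi_i}{x_-},\qquad\zeta_i=\tfrac2\varepsilon\scp{\phi_i}{x_-}\qquad(i\in I_-).\label{eq:minus}
\end{gather}
We make one exception: $\xi_N$ is not tied to $x$. That is, the term $\xi_N\phi_N$ in \eqref{eq:plus}, or the equation for $\xi_N$ in \eqref{eq:minus}, is deleted. Define
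\[
F_n(x):=-\scp{\one_T}{x_-}+\min\Bigl\{-\varepsilon\sum_{j\le n}\xi_j:\ \text{\eqref{eq:chain}--\eqref{eq:minus} hold}\Bigr\},\qquad F:=F_N,
\]
with $\min\emptyset=\infty$. Each $F_n$ is a polyhedral function of finitely many continuous linear functionals, restricted to a closed affine subspace. It is finite where $x_+=\one_T$ and $x_-=0$. Hence it is proper, convex and lower semi-continuous.

Let $\Pi(x)=\scp yx+\omega(x-s)$ and $\pi=\nabla\Pi(x)$. After substituting \eqref{eq:plus}, the minimization of $F_n+\Pi$ is a differentiable convex problem with finitely many affine constraints. By Farkas' lemma, a feasible $(x,\xi,\zeta)$ is optimal if and only if $\pi$ vanishes on the factors not chosen, and there are $\eta_0,\dots,\eta_n\ge0$ and real $d_1,\dots,d_n$ such that
\begin{gather}
d_j+\eta_j+2\sum_{1\le i<j}\eta_i+\eta_0\ge\varepsilon,\quad\text{with equality if }\xi_j>0,\label{eq:k1}\\
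\eta_0\Bigl(1-\sum_j\xi_j\Bigr)=0,\qquad\eta_i\Bigl(\zeta_i-\xi_i-2\sum_{j>i}\xi_j\Bigr)=0\quad(i\ge1),\label{eq:k2}\\
d_i=\scp{\pi_+}{\phi_i},\qquad\eta_i=\scp{\pi_+}{\psi_i}\qquad(i\in I_+),\label{eq:k3}\\
\pi_-=\one_T+\frac2\varepsilon\sum_{i\in I_-}(\eta_i\phi_i+d_i\psi_i).\label{eq:k4}
\end{gather}
For $n=N$, the exception means that $d_N=0$ is required, in place of any equation for $d_N$ in \eqref{eq:k3}.

\emph{Step 2: the answers.} Suppose that the method makes its $n$th call to $F$, with data $y,s,\omega$. Let $x^j$ be the earlier answers from $F$, and $\pi^j$ the corresponding gradients.
\begin{itemize}
\item For a Bregman resolvent, put $n\in I_+$. Choose $e_n$ orthogonal to $y_+$ and to $\pi_+^1,\dots,\pi_+^{n-1}$.
\item For a metric resolvent, put $n\in I_-$. Choose $e_n$ orthogonal to $s_-$ and to $x_-^1,\dots,x_-^{n-1}$.
\end{itemize}
This is possible by Lemma \ref{lem:sign}. A call of both kinds is treated as one of a permitted kind. We answer with the minimizer $x^n$ and the minimum of $F_n+\Pi$.

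When the method has given its output $(u,p)$, we assign $N$ to one of the chosen factors. We choose $e_N$ by the same rule, with $u_+$ in place of $y_+$, or $u_-$ in place of $s_-$.

\emph{Step 3: the answers are correct for $F$.} Fix $n\le k$ and $x=x^n$. We claim that the multipliers for $F_n+\Pi$ satisfy
\begin{equation}\label{eq:stop}
\eta_0+2\sum_{i=1}^n\eta_i\ge\varepsilon .
\end{equation}
Suppose not. Then \eqref{eq:k1} with $j=n$ gives $d_n>\eta_n$. On the other hand, \eqref{eq:chain} gives $\zeta_n\ge\xi_n$.

If $n\in I_+$, then $s=0$, and $\pi_+=y_++rJ_{q_+}x_+$ with $r\ge0$ by \eqref{eq:radial}. We use \eqref{eq:k3}, the orthogonality to $y_+$, and Lemma \ref{lem:cheap} for $f=x_+$. They give
\[
\eta_n-d_n=r\scp{J_{q_+}x_+}{\psi_n-\phi_n}\ge0,
\]
a contradiction.

If $n\in I_-$, then $y=0$ and $\pi_-=rJ_{q_-}(x_--s_-)$. Here $r>0$, since $\int_T\pi_-=1$ by \eqref{eq:k4}. Hence $x_-=s_-+\tilde rJ_{q_-'}\pi_-$ with $\tilde r>0$. Because \eqref{eq:stop} fails, the coefficients $2\eta_i/\varepsilon$ in \eqref{eq:k4} have sum less than one. So Lemma \ref{lem:cheap} applies to $f=\pi_-$, with $z_n-t_n=2(d_n-\eta_n)/\varepsilon>0$. With \eqref{eq:minus} and the orthogonality to $s_-$, we get
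\[
\xi_n-\zeta_n=\frac{2\tilde r}\varepsilon\scp{J_{q_-'}\pi_-}{\psi_n-\phi_n}>0,
\]
again a contradiction. This proves \eqref{eq:stop}.

Now set $\xi_j=\zeta_j=\eta_j=d_j=0$ for $n<j\le N$. Conditions \eqref{eq:chain}, \eqref{eq:plus}, \eqref{eq:k2} and \eqref{eq:k4} remain true. The new equations in \eqref{eq:minus} and \eqref{eq:k3} hold because the later signs are orthogonal to $x_-^n$ and $\pi_+^n$, respectively. The new inequalities in \eqref{eq:k1} are exactly \eqref{eq:stop}. Thus $x^n$ minimizes $F+\Pi$, with the same value, and it is the only minimizer by strict convexity. The run constructed in Step 2 is therefore the true run of the method on $(F,G)$.

\emph{Step 4: a bounded saddle-point.} With all other components zero, let
\[
x_+^*=\one_T+2\sum_{i\in I_+}\psi_i,\qquad x_-^*=N^{-1/2}\sum_{i\in I_-}\sigma_i^{-1}e_i\one_S,\qquad\lambda_-^*=\one_T .
\]
Then $G(x^*)=0$, and $\lambda^*$ annihilates $\dom G$, so $\lambda^*\in\partial G(x^*)$. The constraints of $F$ hold at $x^*$ with $\xi=(0,\dots,0,1)$ and $\zeta=(2,\dots,2)$. Since $F+\scp{\lambda^*}{\cdot}\ge-\varepsilon$ everywhere, we get $F(x^*)=-\varepsilon$ and $-\lambda^*\in\partial F(x^*)$. By \eqref{eq:khin}, $\|x^*\|,\|\lambda^*\|\le C$.

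\emph{Step 5: the error.} We may assume $u\in\dom F$ and $p\in\dom G$. Let $\xi,\zeta$ attain the minimum that defines $F(u)$. The choice of $e_N$ gives $\zeta_N=0$, and then \eqref{eq:chain} gives $\xi_N=0$. For $i\in I_+$, $i\le k$, \eqref{eq:plus} gives $\xi_i=\scp{e_i\one_S}{u_+}/(\delta\sigma_i)$. Together with \eqref{eq:minus}, this shows that $F(u)=-\scp\Lambda u$, where
\[
\Lambda_+=N^{-1/2}\sum_{i\in I_+,\,i\le k}\sigma_i^{-1}e_i\one_S,\qquad\Lambda_-=\one_T+2\sum_{i\in I_-,\,i\le k}\psi_i .
\]
We have $\scp\Lambda p=0$, and $\|\Lambda\|\le C$ by \eqref{eq:khin}. Therefore
\[
F(u)+G(p)-F(x^*)-G(x^*)=\varepsilon-\scp\Lambda{u-p},
\]
and $\varepsilon\le C\err(u,p)$. Rescaling the problem into $\mP$ completes the proof.
\end{proof}

\subsection{Methods based on arbitrary calls}

The following bound adapts the Euclidean chain construction of \cite{WS}.

\begin{theorem}\label{thm:all}
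Let $N=4k+1$, and let the first factor of $Z$ have dimension at least $2(8N)^N$. Every deterministic method with at most $k$ calls \eqref{eq:call} to each function has error at least $c_0/k$ on some problem in $\mP$.
\end{theorem}
\begin{proof}
After adding unused calls, we may assume that there are $4k$ calls, the odd ones to $F$ and the even ones to $G$. With signs on the first factor, put $\tau_0=1$, $\tau_n(x)=\sqrt N\sigma_n^{-1}\scp{e_n\one_S}{x_1}$, and
\[
F=\frac1N\sum_{\substack{1\le n\le N\\n\text{ odd}}}\max\{\tau_{n-1}-\tau_n,0\},\qquad
G=\frac1N\sum_{\substack{1\le n\le N\\n\text{ even}}}\max\{\tau_{n-1}-\tau_n,0\}.
\]
Choose $e_n$ orthogonal to the first components of the first $n-1$ answers, and choose $e_N$ orthogonal to $u_1$ as well. Answer the $n$th call using only the terms of index at most $n$. The omitted terms of the function called involve only $\tau_j$ with $j>n$. They are nonnegative and vanish at the answer, so the answer is correct for the full function.

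Both functions vanish at the point $x^*$ whose only nonzero component is $x_1^*=N^{-1/2}\sum_ne_n\one_S$. This gives a saddle-point with $\lambda^*=0$ and $\|x^*\|\le C$. Since $\tau_N(u)=0$, dropping the maxima and using \eqref{eq:khin} gives
\[
F(u)+G(p)\ge\frac1N\Bigl(1+\sum_{n=1}^{N-1}(-1)^n\tau_n(u-p)\Bigr)\ge\frac1N-C\|u-p\| .
\]
Thus $\err(u,p)\ge c_0/k$, and we rescale the problem into $\mP$.
\end{proof}

\section{Optimal rates and the relation to Douglas-Rachford splitting}\label{sec:opt}

For each row of Table \ref{tab}, let $\mathcal E_k$ be the infimum of the worst-case error on $\mP$. The infimum is over all deterministic methods that make at most $k$ permitted calls to each of $F$ and $G$.

\begin{theorem}\label{thm:main}
Let $Z$ be as in \eqref{eq:Z}, with infinite dimensional factors. Then, for all $k\ge1$,
\[
\mathcal E_k\asymp k^{-1/2-1/m},\qquad
m=\begin{cases}
m_\mB&\text{for Bregman resolvents},\\
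m_\mM&\text{for metric resolvents},\\
\min\{m_\mB,m_\mM\}&\text{for resolvents of both kinds},\\
2&\text{for all calls \eqref{eq:call}}.
\end{cases}
\]
The constants depend only on $q_1,\dots,q_L$. In each case \eqref{qadmm} attains this order. The upper bounds hold in every dimension, and the lower bounds hold as soon as each factor has dimension at least $2(8N)^N$, where $N=4k+1$.
\end{theorem}
\begin{proof}
For the model problem, both subproblems of \eqref{qadmm} have the form \eqref{eq:call}, up to additive constants. The penalty is a positive combination of the $\|x_l\|_{q_l}^{q_l}$, with $s_l=0$ for $l\in\mB$ and $y_l=0$ for $l\in\mM$. So the method uses Bregman resolvents if $\mM=\emptyset$, and metric resolvents if $\mB=\emptyset$. In the third case we take the better of these two choices, and in the fourth we take \eqref{eq:good}. In all cases $m=\max\{2,n_1,\dots,n_L\}$.

Let $(u,p)=(u_{\erg}^k,p_{\erg}^k)$ and $\vartheta=F(u)+G(p)-F(x^*)-G(x^*)$. Apply Theorem \ref{thm:erg}(ii) with $\bar u=\bar p=x^*$ and maximize over $\|\bar\lambda\|\le2$. This gives
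\[
\vartheta+2\|u-p\|\le Ck^{-1/2-1/m}.
\]
By \eqref{eq:class}, $\vartheta\ge-\|u-p\|$. Hence $\|u-p\|$ and $|\vartheta|$ are both at most $Ck^{-1/2-1/m}$.

The lower bound is Theorem \ref{thm:low} if $m>2$, and Theorem \ref{thm:all} if $m=2$.
\end{proof}

Gabay's theorem involves resolvents of the conjugates $F^*$ and $G^*$. These are covered as well. The conjugate of a penalty on $Z$ is a penalty on $Z^*$, and conversely. By the optimality conditions, $x$ minimizes \eqref{eq:call} if and only if $\lambda=-y-\nabla\omega(x-s)$ minimizes
\[
\lambda\mapsto\Psi^*(\lambda)-\scp\lambda s+\omega^*(\lambda+y).
\]
Conjugation thus exchanges the shift and the linear term. A Bregman resolvent of $\Psi^*$ carries the same information as a metric resolvent of $\Psi$, and vice versa.

\begin{corollary}\label{cor:gabay}
Let $Z=L^q\times L^{q'}$ with $q>2$ and infinite dimensional factors, and let $0<\epsilon<1$. With \eqref{eq:good} and $\gamma=\gamma_0$, the method \eqref{qadmm} reaches error $\epsilon$ on $\mP$ in $\mO(1/\epsilon)$ iterations. As $\epsilon\to0$, every deterministic method that uses only Bregman and metric resolvents of $F$, $G$, $F^*$ and $G^*$ needs at least $c_0\epsilon^{-2q/(q+2)}$ of them in the worst case. In particular, no such method reproduces \eqref{qadmm} with a bounded number of resolvents per iteration.
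\end{corollary}
\begin{proof}
Here $m_\mB=m_\mM=q$ and $2q/(q+2)>1$. Apply Theorem \ref{thm:main}.
\end{proof}

\begin{corollary}\label{cor:pd}
Let $Z=L^q$ be infinite dimensional, with $q\ne2$. Every deterministic method that uses only $k$ Bregman resolvents of $F$ and $k$ Bregman resolvents of $G^*$ has worst-case error at least $c_0k^{-1+|1/2-1/q|}$ on $\mP$.
\end{corollary}
\begin{proof}
For $q>2$, apply Theorem \ref{thm:low} with $m=q$. For $q<2$, note that $G$ is accessed through metric resolvents. Apply Theorem \ref{thm:low} with $m=q'$ and the roles of $F$ and $G$ exchanged.
\end{proof}

\begin{remark}
The primal-dual method of \cite{HH} uses exactly the resolvents in Corollary \ref{cor:pd}. Hence no deterministic choice of step sizes, extrapolation or averaging gives it a uniform $\mO(1/k)$ error bound on $\mP$ in $L^q$, $q\ne2$.
\end{remark}

\section{Conclusions}

We determined the optimal deterministic rates of two-block splitting in finite products of reflexive, infinite dimensional Lebesgue spaces, for penalties that depend on the norms of the factors. The Hilbert space rate $\mO(1/k)$ is attained by using Bregman subproblems on the factors with exponent below two and metric subproblems on those with exponent above two. An augmented Lagrangian subproblem can do both at once, whereas a resolvent of either kind cannot. When exponents on both sides of two occur, this makes ADMM subproblems strictly more powerful than resolvents.

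The upper bounds concern the modified update in \eqref{qadmm}, and we have not optimized its step size or tested it numerically. Questions left open are lower bounds for randomized methods, weak convergence of the whole sequence when the saddle-point is not unique, and the endpoint spaces $L^1$ and $BV$ of total variation imaging.

\begin{thebibliography}{99}\small
\bibitem{BCL} K.~Ball, E.~A.~Carlen, E.~H.~Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, \emph{Invent. Math.} 115 (1994).
\bibitem{Br} K.~Bredies, A forward-backward splitting algorithm for the minimization of non-smooth convex functionals in Banach space, arXiv:0807.0778.
\bibitem{CP} A.~Chambolle, T.~Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, \emph{J. Math. Imaging Vision} 40 (2011).
\bibitem{CN} P.~L.~Combettes, Q.~V.~Nguyen, Solving composite monotone inclusions in reflexive Banach spaces by constructing best Bregman approximations from their Kuhn-Tucker set, arXiv:1505.00362.
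\bibitem{EB} J.~Eckstein, D.~P.~Bertsekas, On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators, \emph{Math. Program.} 55 (1992).
\bibitem{ES} J.~Eckstein, B.~F.~Svaiter, A family of projective splitting methods for the sum of two maximal monotone operators, \emph{Math. Program.} 111 (2008).
\bibitem{Ga} D.~Gabay, Applications of the method of multipliers to variational inequalities, in M.~Fortin, R.~Glowinski (eds.), \emph{Augmented Lagrangian Methods}, North-Holland, 1983.
\bibitem{GM} D.~Gabay, B.~Mercier, A dual algorithm for the solution of nonlinear variational problems via finite element approximation, \emph{Comput. Math. Appl.} 2 (1976).
\bibitem{GlM} R.~Glowinski, A.~Marroco, Sur l'approximation, par \'el\'ements finis d'ordre un, et la r\'esolution, par p\'enalisation-dualit\'e, d'une classe de probl\`emes de Dirichlet non lin\'eaires, \emph{RAIRO Anal. Num\'er.} 9 (1975).
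\bibitem{GN} C.~Guzm\'an, A.~Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, \emph{J. Complexity} 31 (2015).
\bibitem{HY} B.~He, X.~Yuan, On the $O(1/n)$ convergence rate of the Douglas-Rachford alternating direction method, \emph{SIAM J. Numer. Anal.} 50 (2012).
\bibitem{HH} T.~Hohage, C.~Homann, A generalization of the Chambolle-Pock algorithm to Banach spaces with applications to inverse problems, arXiv:1412.0126.
\bibitem{JT} A.~Jambulapati, K.~Tian, Revisiting area convexity: faster box-simplex games and spectrahedral generalizations, arXiv:2303.15627.
\bibitem{LL} H.~Li, Z.~Lin, Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis, arXiv:1608.06366.
\bibitem{NT} F.~Nazarov, S.~Treil, The hunt for a Bellman function: applications to estimates for singular integral operators and to other classical problems of harmonic analysis, \emph{Algebra i Analiz} 8 (1996).
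\bibitem{NY} A.~Nemirovski, D.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Ne} Y.~Nesterov, Dual extrapolation and its applications to solving variational inequalities and related problems, \emph{Math. Program.} 109 (2007).
\bibitem{Sh} J.~Sherman, Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow, \emph{Proc. STOC}, 2017.
\bibitem{Sun} H.~Sun, Analysis of fully preconditioned ADMM with relaxation in Hilbert spaces, arXiv:1611.04801.
\bibitem{WB} H.~Wang, A.~Banerjee, Bregman alternating direction method of multipliers, arXiv:1306.3203.
\bibitem{WS} B.~Woodworth, N.~Srebro, Tight complexity bounds for optimizing composite objectives, \emph{Advances in Neural Information Processing Systems} 29 (2016).
\end{thebibliography}
\end{document}
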